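# The Critical Head Dimension of Random Hardmax Attention: A Gaussian Width Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

At what size does enlarging an attention head stop changing the rank of its attention matrix? A recent study observed such a saturation and placed it at head dimension of order $\log n$, where $n$ is the sequence length. We answer the question in that study's model, an unmasked hardmax head with Gaussian weights, without its orthonormality assumption. Let $d\ge2$ be the head dimension and $w\ge1$ the Gaussian width of the normalized tokens. We prove that (i) for *every* sequence of nonzero tokens, the expected rank is within $O\big(n(w^4\log^7d/d)^{1/4}\big)$ of its limit as $d\to\infty$; (ii) for tokens of equal norm, the expected rank is $O(nd/w^4)$. Thus every equal-norm input whose limiting rank is a constant fraction of $n$ saturates at $d=w^4$, up to factors polylogarithmic in $w$. The worst-case critical dimension is $(\log n)^{2+o(1)}$. The main tool is a comparison theorem for the probability that arbitrarily correlated Gaussian vectors hit a polyhedral cone. For unit tokens separated by a fixed distance, we also show that $d\gg\log^2n$ saturates the mean singular value distribution at every softmax temperature.

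## 1 Introduction

Transformers (Vaswani et al., 2017) compare queries and keys in a space of dimension $d$, the head dimension. The cost of computing scores and storing keys is proportional to $d$, so one would like to know when further dimensions become redundant. The rank of the attention matrix is a basic measure of what those dimensions provide (Bhojanapalli et al., 2020).

Anonymous (n.d.) found that the rank of a randomly initialized head first grows with $d$ and then levels off. For hardmax attention on orthonormal tokens, they proved that the expected rank is at most $(1-1/e)n+O(1)$. They called the leveling off the *model-reduction effect* and argued from the Johnson–Lindenstrauss lemma that it begins at order $\log n$.

Two questions remain. First, that argument approximates the entries of a covariance matrix, and does not show that the rank is preserved. Second, inputs are rarely orthonormal. Contexts can be longer than the embedding dimension, and tokens can cluster or lie along curves. For such inputs an arbitrarily small change of the scores can change most of the selected keys, and it is unclear whether any polylogarithmic head dimension suffices.

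We show that saturation is controlled by one geometric quantity, the Gaussian width $w$ of the normalized tokens. Our contributions, all for one unmasked head at Gaussian initialization, are as follows.

1. For every sequence of nonzero tokens, the expected hardmax rank saturates once $d\gg w^4\log^7(2w)$. The bound has no other dependence on the length, the embedding dimension or the spacing of the tokens.
2. For tokens of equal norm, the expected hardmax rank is $o(n)$ when $d\ll w^4$. In particular, order $\log n$ is insufficient even for orthonormal tokens.
3. For softmax attention on unit tokens, the mean singular value distribution saturates once $d\gg\log^2n$, provided the inverse temperature is $O(\sqrt{\log n})$ or the tokens are separated by a fixed distance.

The first item is the main result. Section 2 defines the model and Section 3 states the theorems. Related work and proofs are in the appendix.

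**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\gamma$ for the standard Gaussian measure. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The symbol $\lesssim$ hides absolute constants.

## 2 Problem Formulation

Let $\mathbf X\in\mathbb R^{n\times D}$ have nonzero rows $x_1,\dots,x_n$.

(i) For independent standard Gaussian matrices $\mathbf W_q,\mathbf W_k\in\mathbb R^{D\times d}$ and $\mathbf G\in\mathbb R^{D\times D}$, the score matrices are
$$\mathbf S_d=\mathbf X\mathbf W_q\mathbf W_k^\top\mathbf X^\top/\sqrt d,\qquad \mathbf S_\infty=\mathbf X\mathbf G\mathbf X^\top .$$

(ii) The matrix $\operatorname{hardmax}(\mathbf S_d)$ has a single $1$ in each row, at the largest score, and zeros elsewhere. Ties go to the smallest index.

(iii) The normalized expected rank is
$$\rho_d=\tfrac1n\,\mathbb E\operatorname{rank}\operatorname{hardmax}(\mathbf S_d).$$

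(iv) For $0<\tau<1$, the *critical head dimension* $d^*(\mathbf X,\tau)$ is the least $d_0$ such that $|\rho_d-\rho_\infty|\le\tau$ for all $d\ge d_0$.

## 3 Theoretical Analysis

### 3.1 Preliminaries

Let $N_j$ be the number of queries that select key $j$. The singular values of the hardmax matrix are the numbers $\sqrt{N_j}$. For an integer $b\ge1$, put
$$\rho_d^{(b)}=\tfrac1n\,\mathbb E\,\#\{j:N_j\ge b\}.$$
This is the normalized expected numerical rank at tolerance $\sqrt b$, and $\rho_d^{(1)}=\rho_d$.

For fixed $\mathbf X$, the central limit theorem gives $\mathbf W_q\mathbf W_k^\top/\sqrt d\to\mathbf G$ in law. Distinct tokens almost surely do not tie in $\mathbf S_\infty$, so $\rho_d^{(b)}\to\rho_\infty^{(b)}$.

We define the Gaussian width, truncated below at $1$, by
$$w=\max\Big\{1,\ \mathbb E\max_i\big\langle g,x_i/|x_i|\big\rangle\Big\},\qquad g\sim\mathcal N(0,I_D).$$
For $n\ge2$ we have $w^2\le\min\{2\log n,D\}$. Orthonormal tokens have $w^2\sim2\log n$.

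### 3.2 Main Results

**Theorem 1 (Saturation for every input).** *For every $\mathbf X$ with nonzero rows, every $d\ge2$ and every integer $b\ge1$,*
$$\big|\rho_d^{(b)}-\rho_\infty^{(b)}\big|\lesssim b\left(\frac{w^4\log^7d}{d}\right)^{1/4}.$$

**Theorem 2 (Collapse below the threshold).** *If the rows of $\mathbf X$ have equal norm, then $\rho_d\lesssim d/w^4$ for every $d\ge1$.*

**The critical head dimension.** Solving these inequalities for $d$ gives
$$\tau w^4\ \lesssim\ d^*(\mathbf X,\tau)\ \lesssim\ (w/\tau)^4\log^7(2w/\tau).\tag{1}$$
The upper bound holds for all inputs. The lower bound holds for every equal-norm input with $\rho_\infty\ge2\tau$.

Orthonormal tokens have $\rho_\infty=1-(1-1/n)^n>0.6$. Hence, for fixed $\tau\le0.3$ and large $n$,
$$c_\tau\log^2n\ \le\ \sup_{D,\ \mathbf X\in\mathbb R^{n\times D}}d^*(\mathbf X,\tau)\ \le\ C_\tau\log^2n\,(\log\log n)^7 .$$

**Remark 1.** If the token directions stay in a set of bounded Gaussian width, a bounded head dimension achieves any fixed tolerance $\tau$ at all sequence lengths.

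**Softmax attention.** Let $s_1,\dots,s_n$ be the singular values of $\operatorname{softmax}(\beta\mathbf S_d)$, where $\beta=\infty$ means hardmax. For a nondecreasing Lipschitz function $\varphi:[0,\infty)\to[0,1]$, define the smoothed numerical rank $\rho_d^{\beta,\varphi}=\frac1n\mathbb E\sum_j\varphi(s_j)$.

**Theorem 3.** *Fix $\varphi$. Let $n\to\infty$, with unit tokens and $d/\log^2n\to\infty$. Suppose that either*

*(a) $0\le\beta=O(\sqrt{\log n})$; or*

*(b) $|x_i-x_j|\ge\delta$ for all $i\ne j$ and a fixed $\delta>0$, and $\beta=\beta_n\in[0,\infty]$ is arbitrary.*

*Then $\rho_d^{\beta,\varphi}-\rho_\infty^{\beta,\varphi}\to0$.*

### 3.3 Discussions

The fourth power has a simple source. For unit tokens, a typical key has squared norm $d$ with fluctuations of order $\sqrt d$, while a selected key has squared norm about $d+w^2$. If $w^2\gg\sqrt d$, the selected keys come from a small set of unusually long keys. A Johnson–Lindenstrauss approximation at fixed accuracy cannot detect this effect. Theorem 1 says that, up to logarithms, no arrangement of the tokens delays saturation any further.

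The experiments of Anonymous (n.d., Table 2) mark saturation at $d=16$ for $n=25$ and at $d=64$ for $n=200$. Over this range $\log n$ grows by a factor of $1.65$ and $\log^2n$ by $2.7$. The range is too short to identify an exponent.

Our results concern expectations at initialization, and the constants are not optimized. We do not know whether the logarithmic factor in (1) is needed. We also leave open finite $\beta\gg\sqrt{\log n}$ for tokens that are not separated.

## 4 Conclusion

For a Gaussian hardmax head, dimensions beyond $w^4\operatorname{polylog}(2w)$ change the expected rank by only a small fraction of $n$, whatever the input. Equal-norm inputs need order $w^4$ dimensions to reach linear rank. The model-reduction effect therefore holds for all inputs in this model, and its worst-case scale is $(\log n)^{2+o(1)}$.

## References

Anonymous. On the limitation and redundancy of Transformers: A rank perspective. Manuscript under review, n.d.

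S. Bhojanapalli, C. Yun, A. S. Rawat, S. Reddi, and S. Kumar. Low-rank bottleneck in multi-head attention models. *ICML*, 2020.

P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.

C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

G. Bruno, S. Chen, Z. Lin, Y. Polyanskiy, and P. Rigollet. Scaling limits of long-context Transformers. arXiv:2605.08505, 2026.

S. Bubeck, J. Ding, R. Eldan, and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Struct. Algorithms*, 2016.

H. Chen. Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271, 2026.

V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 2013.

V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

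R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.

T. Hayase, B. Collins, and R. Karakida. Gaussian equivalence for self-attention: Asymptotic spectral analysis of attention matrix. arXiv:2510.06685, 2025.

T. Hayase and R. Karakida. Gaussian equivalence for multi-head self-attention. arXiv:2610.10033, 2026.

J. Hron, Y. Bahri, J. Sohl-Dickstein, and R. Novak. Infinite attention: NNGP and NTK for deep attention networks. *ICML*, 2020.

B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

C. Newman, Y. Rinott, and A. Tversky. Nearest neighbors and Voronoi regions in certain point processes. *Adv. Appl. Probab.*, 1983.

G. Peccati and N. Turchi. The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. arXiv:2109.12137, 2021.

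M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR*, 2010.

Y. Sui, J. Zhang, and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.

A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

## A Related Work

The model and the saturation question are due to Anonymous (n.d.). The Gaussian score limit at fixed length appears in Hron et al. (2020). Hayase et al. (2025) find the attention spectrum for orthonormal tokens at fixed temperature, with $d$ proportional to $n$, and Hayase and Karakida (2026) treat several heads. Bruno et al. (2026) study temperature scaling for random contexts on a sphere. Sui et al. (2026) relate approximate rank to the geometry of given queries and keys. We know of no earlier proof that a polylogarithmic head dimension saturates the rank for arbitrary inputs.

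The mechanism behind Theorem 2 is known as hubness (Newman et al., 1983; Radovanović et al., 2010). Chen (2026) computes the norm bias of Gaussian nearest neighbors in logarithmic dimension. Theorem 2 is a short application of this idea, included to show that the exponent in Theorem 1 is sharp.

With independent queries, our problem reduces to sampling a set by a random subspace, as studied by Klartag and Regev (2011). With correlated queries, the measure of a cone no longer determines its chance of being hit, and the relevant event is a union of $n$ polyhedra. Gaussian approximation for a single polyhedron is well developed (Chernozhukov et al., 2013, 2026), whereas the min-max bound of Peccati and Turchi (2021) is polynomial in the number of rows. We borrow smoothing and Gaussian interpolation from this literature. Our one deep external input is the comparison theorem of Bizeul and Klartag (2025) and Eldan and Lehec (2014).

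## B Proofs

A key is selected when some query falls in its cone of winning directions. We compare the probabilities of this event one cone at a time, as follows.

1. A cone with a long Gaussian centroid is rarely hit (Lemma 1). Every other cone has few thin directions, although these can be arbitrarily thin (Lemma 2).
2. We smooth the cone in a seminorm adapted to its shape, in which thinness costs nothing (Lemmas 3 and 4).
3. Two integration-by-parts identities express the error through second derivatives in which each query moves along a vector belonging to another query. These reduce to estimates for a single query (Lemmas 5 and 6).
4. This proves the comparison in ambient dimension at most $2d$ (Proposition 1). A symmetry then removes the restriction on the ambient dimension.

We use three known facts.

**(F1)** Let $\mu$ be $\mathcal N(0,\Sigma)$ conditioned on a convex set, with $0\prec\Sigma\preceq sI$. Then $\mathrm{KL}(\mu'\|\mu)\le\frac s2\int|\nabla\log\frac{d\mu'}{d\mu}|^2d\mu'$. Consequently $\operatorname{Cov}\mu\preceq sI$, and a 1-Lipschitz function exceeds its mean by $u$ with probability at most $e^{-u^2/(2s)}$. This is the Bakry–Émery theorem; see Ledoux (2001).

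**(F2)** If $\mu$ is log-concave, $h$ is a seminorm and $\mu(h\le u)\ge2/3$, then $\int h^4d\mu\lesssim u^4$ (Borell, 1974).

**(F3)** Let $x\in\mathbb R^D$ be log-concave with mean zero and covariance $I$, and let $G$ be standard Gaussian. For every convex, positively homogeneous $h:\mathbb R^D\to[0,\infty)$,
$$\mathbb Eh(G)\lesssim\log(2D)\,\mathbb Eh(x),\qquad \mathbb Eh(x)\lesssim\log(2D)\,\mathbb Eh(G).$$
See Bizeul and Klartag (2025, Theorem 1.5 and Corollary 1.6). The second inequality goes back to Eldan and Lehec (2014).

**The problem for one cone.** Let $R$ be an $n\times n$ correlation matrix. An *$R$-family* is a collection of centered jointly Gaussian vectors $g_1,\dots,g_n$ with $\mathbb Eg_ig_j^\top=R_{ij}I$. Let $w$ be the larger of $1$ and the expected maximum of an $R$-family in $\mathbb R$.

Take $R$-families $(g_i)$ in $\mathbb R^D$ and $(q_i)$ in $\mathbb R^d$, and an independent standard Gaussian $W\in\mathbb R^{D\times d}$. For a cone $C=\{g:\langle a_l,g\rangle\ge0\ \forall l\}$ defined by at most $n$ nonzero vectors $a_l$, put
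$$p=\gamma(C),\qquad \mathsf N_d=\#\{i:Wq_i/\sqrt d\in C\},\qquad \mathsf N_\infty=\#\{i:g_i\in C\}.$$

**Proposition 1.** *If $d\ge2$, $D\le2d$ and $b\ge1$ is an integer, then*
$$|\mathbb P(\mathsf N_d\ge b)-\mathbb P(\mathsf N_\infty\ge b)|\lesssim b(1+np)\,\varepsilon_d,\qquad \varepsilon_d=(w^4\log^7d/d)^{1/4}.$$

Each $Wq_i$ has a uniform direction, so the cases $p=0$ and $C=\mathbb R^D$ are trivial. We may also assume that $\varepsilon=\varepsilon_d$ is below a small absolute constant, which makes $d$ large. Set
$$\Lambda=\log d,\qquad\kappa=256(w^2+\Lambda),\qquad\theta=\kappa/\varepsilon.$$
Since $\kappa\lesssim w^2\Lambda$, we have $\kappa^2\Lambda^5/d\lesssim\varepsilon^4$. Therefore
$$\kappa^2/d+\theta^2\Lambda^4/d+\theta\Lambda^2\sqrt{\Lambda/d}\lesssim\varepsilon.\tag{2}$$
Let $\mu_0=\gamma(\cdot\mid C)$, with expectation $\mathbb E_0$, mean $m$, covariance $\Gamma$ and second moment matrix $H=\Gamma+mm^\top$.

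**Lemma 1.** *If $|m|^2>\kappa$, then $\mathbb P(\mathsf N_d\ge1)+\mathbb P(\mathsf N_\infty\ge1)\lesssim(1+np)/d$.*

*Proof.* Put $u=m/|m|$ and $\tilde g_i=Wq_i/\sqrt d$. If $C$ is hit, then either $\max_i\langle\tilde g_i,u\rangle>|m|/4$, or some $\tilde g_i\in C$ has $\langle\tilde g_i,u\rangle\le|m|/4$.

The variables $\langle\tilde g_i,u\rangle$ form a scalar $R$-family multiplied by an independent factor $r$, where $dr^2\sim\chi^2_d$. We have $\mathbb P(r\notin[1/2,2])\lesssim1/d$ and $|m|/8\ge w+\sqrt{2\Lambda}$. By Gaussian concentration, the first event has probability $\lesssim1/d$.

A single $\tilde g_i$ has the law of $rg$, with $g$ standard Gaussian and independent of $r$. By (F1), the second event has probability at most
$$np\big[\mathbb P(r<1/2)+\mu_0(\langle g,u\rangle\le|m|/2)\big]\lesssim np/d.$$
For $\mathsf N_\infty$, take $r=1$. □

From now on assume $|m|^2\le\kappa$. The point $m$ is interior to $C$, so we can normalize the $a_l$ by $\langle a_l,m\rangle=1$. Define the seminorm
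$$\|x\|_C=\max_l|\langle a_l,x\rangle|.$$
Let $V$ be the span of the eigenvectors of $H$ with eigenvalue below $1/2$. These are the thin directions. Put $k=\dim V$, let $H_V$ be the restriction of $H$, and write $g=(z,y)\in V\oplus V^\perp$. Vectors and matrices on either summand are extended by zero.

**Lemma 2.**

*(i) We have $k\le2\kappa$ and $\mathbb E_0|z|^2\le k$.*

*(ii) A centered Gaussian vector $\eta$ with covariance $\preceq2H$ satisfies $\mathbb E\|\eta\|_C^2\lesssim\Lambda^2$.*

*(iii) Every matrix $T$ satisfies $\mathbb E_0\|Tg\|_C\lesssim\Lambda^2\|H^{-1/2}TH^{1/2}\|_{\rm op}$.*

*Proof.* (i) Conditioning on a cone does not change the law of $|g|$. Hence $\operatorname{tr}H=D$ and $\operatorname{tr}(I-\Gamma)=|m|^2\le\kappa$. The matrix $I-\Gamma$ is positive semidefinite by (F1), and its trace on $V$ is at least $k/2$. The second claim follows from $H_V\preceq I$.

(ii) Put $x=\Gamma^{-1/2}(g-m)$ with $g\sim\mu_0$, and let
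$$h(x)=\max\big\{0,\max_l\langle a_l,-\Gamma^{1/2}x\rangle\big\}.$$
Since $g\in C$, we have $h(x)\le1$ almost surely. By (F3) and $D\le2d$,
$$\mathbb E\|\Gamma^{1/2}G\|_C\le\mathbb E[h(G)+h(-G)]\lesssim\Lambda.$$
Add an independent standard Gaussian multiple of $m$, which has $\|m\|_C=1$. This gives the same bound for $\mathcal N(0,H)$. Jensen's inequality extends it to covariances $\preceq2H$, and (F2) gives the second moment.

(iii) By scaling, assume $THT^\top\preceq H$. Write $Tg=Tm+T\Gamma^{1/2}x$. Part (ii), with covariance $Tmm^\top T^\top$, gives $\|Tm\|_C\lesssim\Lambda$. By (F3) and (ii),
$$\mathbb E\|T\Gamma^{1/2}x\|_C\lesssim\Lambda\,\mathbb E\|T\Gamma^{1/2}G\|_C\lesssim\Lambda^2.\qquad\square$$

A given change of covariance can be produced by many linear maps. The next lemma chooses one that respects the shape of the cone.

**Lemma 3.** *Let $B\succeq I/2$ and $S$ be symmetric matrices on $V$. There is a matrix $T$ on $V$ with*
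$$TB+BT^\top=2S,\qquad\|H_V^{-1/2}TH_V^{1/2}\|_{\rm op}\le2\|S\|_{\rm op}.$$

*Proof.* Put $H'=B^{-1/2}H_VB^{-1/2}$, $S'=B^{-1/2}SB^{-1/2}$ and
$$Y'=2\int_0^\infty e^{-sH'}S'e^{-sH'}\,ds.$$
Then $H'Y'+Y'H'=2S'$ and $\pm Y'\preceq\|S'\|_{\rm op}H'^{-1}$. Let $Y=B^{-1/2}Y'B^{-1/2}$ and $T=H_VY$. The identity follows from $TB=B^{1/2}H'Y'B^{1/2}$. The bound follows from $\pm Y\preceq2\|S\|_{\rm op}H_V^{-1}$. □

**Smoothing the cone.** Let $P=4+\lceil\log n\rceil$. Fix a smooth convex function $\omega$ that vanishes on $(-\infty,1]$ and has slope $1$ on $[2,\infty)$. With $s_-=\max\{-s,0\}$, define
$$v(g)=\theta\Big(\sum_l\langle a_l,g\rangle_-^P\Big)^{1/P},\qquad U=\omega(v),\qquad f=e^{-U}.$$
The function $U$ is convex, with bounded continuous derivatives of orders one to three. Since $n^{1/P}\le e$ and $v$ is positively homogeneous,
$$1_C\le f\le\min\{1,e^{2-v}\},\qquad|\langle\nabla U,x\rangle|\le e\theta\|x\|_C,\qquad\nabla^2U(g)[g,g]=v^2\omega''(v)\lesssim1.\tag{3}$$
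Define the positive semidefinite quadratic form
$$\mathcal Q_g(x)=\theta^2\|x\|_C^2+\nabla^2U(g)[x,x]$$
in the wider sense that $\sqrt{\mathcal Q_g}$ is a seminorm. For a small absolute constant $c_0$, let $\mathcal G$ be the convex set of symmetric matrices $B$ on $V$ with
$$\|B-I\|_F\le c_0,\qquad\operatorname{tr}\big((B-I)(H_V-I)\big)\le1.$$
Write $\nu_{B,\sigma}=\mathcal N(0,\sigma^2\operatorname{diag}(B,I))$.

**Lemma 4.** *Let $B\in\mathcal G$, $\sigma\in[1/2,2]$ and $\nu=\nu_{B,\sigma}$.*

*(i) We have $\int f\,d\nu\lesssim p$ and $\int(f-1_C)\,d\nu\lesssim\varepsilon p$.*

*(ii) For every seminorm $h$ and $1\le j\le4$, we have $\int h^jf\,d\nu\lesssim p\,(\mathbb E_0h)^j$.*

*(iii) Let $g\sim\nu$, let $\eta$ be an independent standard Gaussian vector in $V^\perp$, and let $T$ be given by Lemma 3 with $S=I$. For each $x\in\{g,\eta,z,Tz\}$,*
$$\mathbb E[f(g)\mathcal Q_g(x)]\lesssim p\,\theta^2\Lambda^4.$$

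*Proof.* Put $p_B=\nu(C)$, which does not depend on $\sigma$, and $\mu_B=\nu_{B,1}(\cdot\mid C)$. Then $d\mu_B/d\mu_0=(p/p_B)e^\ell$, where
$$\ell=\tfrac12\big[z^\top(I-B^{-1})z-\log\det B\big].$$
By (F1),
$$\log(p_B/p)-\mathbb E_0\ell=\mathrm{KL}(\mu_0\|\mu_B)\le\mathbb E_0|(I-B^{-1})z|^2\lesssim c_0^2.$$
We have $I-B^{-1}\preceq B-I$ and $\log\det B\ge\operatorname{tr}(B-I)-\|B-I\|_F^2$. The definition of $\mathcal G$ then gives $\mathbb E_0\ell\le1$, so $p_B\lesssim p$.

By Pinsker's inequality, $\mu_0$ and $\mu_B$ are within $0.1$ in total variation when $c_0$ is small. The measure $\nu(\cdot\mid C)$ is the dilation of $\mu_B$ by $\sigma$. Markov's inequality therefore gives, for every seminorm $h$,
$$\nu(h\le20\,\mathbb E_0h\mid C)\ge0.8.\tag{4}$$

(i) Let $\Sigma$ be the covariance of $\nu$. By Prékopa's theorem, $s\mapsto\log\nu(C-sm)$ is concave. Its derivative at zero is the mean of $\langle\Sigma^{-1}m,g\rangle$ under $\nu(\cdot\mid C)$. By (4) and (F2), this is $\lesssim|m|\,\|H\|_{\rm op}^{1/2}\lesssim\kappa$. Since $\{v\le s\}\subset C-(s/\theta)m$,
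$$\int(f-1_C)\,d\nu\le e^2\int_0^\infty e^{-s}\,\nu(\{v\le s\}\setminus C)\,ds\le e^2p_B\int_0^\infty e^{-s}\big(e^{O(\varepsilon)s}-1\big)ds\lesssim\varepsilon p_B.$$

(ii) By the last display, the log-concave probability measure proportional to $f\nu$ is within $0.1$ of $\nu(\cdot\mid C)$ in total variation. Apply (4) and (F2).

(iii) Lemma 2 and part (ii) bound $\theta^2\mathbb E[f\|x\|_C^2]$ in all four cases. For $x=g$, the remaining term is bounded by (3). For the other cases we use
$$f\,\nabla^2U[x,x]=f\langle\nabla U,x\rangle^2-\nabla^2f[x,x],$$
so it suffices to bound $|\mathbb E\nabla^2f[x,x]|$.

For $x=\eta$, Gaussian integration by parts gives
$$|\mathbb E\nabla^2f[\eta,\eta]|=\sigma^{-2}|\mathbb E\langle\nabla f,y\rangle|\lesssim p\theta\Lambda^2.$$

For $x=T'z$ with $T'\in\{I,T\}$, let $S\in\{B,I\}$ be the symmetric part of $T'B$. Integrating by parts along the vector field $T'z$ gives
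$$\mathbb E\nabla^2f[T'z,T'z]=\mathbb E\Big[\langle\nabla f,T'z\rangle\big(\sigma^{-2}z^\top B^{-1}SB^{-1}z-\operatorname{tr}(SB^{-1})\big)-\langle\nabla f,T'^2z\rangle\Big].$$
The factor in parentheses is $O(|z|^2+k)$. The norm in Lemma 2(iii) is at most $4$ for both $T'$ and $T'^2$. Cauchy–Schwarz and part (ii) bound the absolute value of the right side by $O(p\theta\kappa\Lambda^2)$, and $\kappa\le\theta$. □

For a function $F$ of $n$ vectors, called rows, $\nabla_i\nabla_jF[u,u']$ denotes the second derivative along $u$ in row $i$ and along $u'$ in row $j$. The directions themselves are not differentiated.

**Lemma 5.** *Let $(q_i)$ and $(\xi_i)$ be $R$-families in $\mathbb R^d$ and $\mathbb R^{D'}$, and let $W'\in\mathbb R^{D'\times d}$ be standard Gaussian, all independent. Put*
$$\tilde y_i=\sqrt{t/d}\,W'q_i,\qquad y_i=\tilde y_i+\sqrt{1-t}\,\xi_i.$$
*Let $F$ be a $C^3$ function of the rows $(q_i,y_i)$ with bounded derivatives. Then, for $0<t<1$,*
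$$\frac{d}{dt}\mathbb EF=\frac1{2d\sqrt{1-t}}\,\mathbb E\sum_{i,j}\nabla_i\nabla_jF\big[(q_j,\tilde y_j),(0,\xi_i)\big].$$

*Proof.* Put $\hat R_{lj}=\langle q_l,q_j\rangle/d$. Given $(q_i)$, the $y_i$ are Gaussian with covariance $(t\hat R+(1-t)R)\otimes I$. Gaussian interpolation gives
$$\frac d{dt}\mathbb EF=\frac12\sum_{l,j}\mathbb E\big[(\hat R_{lj}-R_{lj})F_{lj}\big],\qquad F_{lj}=\sum_\alpha\partial_{y_{l\alpha}}\partial_{y_{j\alpha}}F.$$
Integrate the factor $q_l$ in $\hat R_{lj}$ by parts, keeping in mind that $y_i$ depends on $q_i$:
$$\mathbb E\big[(\hat R_{lj}-R_{lj})F_{lj}\big]=\frac1d\sum_iR_{il}\,\mathbb E\,\nabla_iF_{lj}[(q_j,\tilde y_j)].$$
Now let $J=\nabla_i\partial_{y_{j\alpha}}F[(q_j,\tilde y_j)]$. Its direction does not depend on $(\xi_i)$, so integration by parts in $(\xi_i)$ gives
$$\sum_lR_{il}\,\mathbb E\,\partial_{y_{l\alpha}}J=(1-t)^{-1/2}\,\mathbb E[\xi_{i\alpha}J].$$
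Sum over $i,j,\alpha$. □

The next identity is a form of the classical fact that the Casimir operator of the rotation group annihilates invariant measures.

**Lemma 6.** *Let $(\zeta_i)$ be an $R$-family in $\mathbb R^k$ and let $F$ be $C^2$ with bounded derivatives. For $A\in\mathbb R^{k\times k}$, put $z_i=A\zeta_i$ and $\Psi(A)=\mathbb EF(z_1,\dots,z_n)$. If $B=AA^\top$ is invertible and $TB+BT^\top=2I$, then the Laplacian in the entries of $A$ satisfies*
$$\Delta\Psi(A)=\mathbb E\sum_{i,j}\nabla_i\nabla_jF[Tz_j,z_i]+(k-1)\,\mathbb E\sum_i\nabla_iF[Tz_i].$$

*Proof.* Direct differentiation gives, with $M=I$,
$$\Delta\Psi=\mathbb E\sum_{i,j}\langle\zeta_i,\zeta_j\rangle\sum_{\alpha,\alpha'}M_{\alpha\alpha'}\nabla_i\nabla_jF[e_\alpha,e_{\alpha'}].$$
Exchanging $i$ and $j$ shows that only the symmetric part of $M$ matters, so we may take $M=TB$. Put $\tilde F(\zeta)=F(A\zeta_1,\dots,A\zeta_n)$ and $Y=A^{-1}TA$. Then
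$$\Delta\Psi=\mathbb E\sum_{i,j,\alpha'}\langle\zeta_i,\zeta_j\rangle\nabla_i\nabla_j\tilde F[Ye_{\alpha'},e_{\alpha'}].$$
The law of $(\zeta_i)$ is invariant under a common rotation. Hence
$$\mathbb E\sum_j\zeta_{j\alpha}\partial_{j\alpha'}h=\mathbb E\sum_j\zeta_{j\alpha'}\partial_{j\alpha}h.$$
Take $h=\sum_i\zeta_{i\alpha}\nabla_i\tilde F[Ye_{\alpha'}]$ and sum over $\alpha,\alpha'$. This yields
$$\Delta\Psi+\mathbb E\sum_i\nabla_i\tilde F[Y\zeta_i]=\mathbb E\sum_{i,j}\nabla_i\nabla_j\tilde F[Y\zeta_j,\zeta_i]+k\,\mathbb E\sum_i\nabla_i\tilde F[Y\zeta_i].$$
Finally, $AY\zeta_j=Tz_j$. □

*Proof of Proposition 1.* By Lemma 1, only the case $|m|^2\le\kappa$ remains. Take a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,b-1]$ and $1$ on $[b,\infty)$, with $|\psi'|\lesssim1$ and $|s\psi''(s)|\lesssim b$.

Let $F=\psi(\sum_i\phi_i)$, where $\phi_i=\chi_if(g_i)$ and the weights $\chi_i\in[0,1]$ are for now held fixed. We claim that, for any points $g_i$ and vectors $u_i,u'_i$,
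$$\Big|\sum_{i,j}\nabla_i\nabla_jF[u_j,u'_i]\Big|\lesssim b\sum_i\phi_i\big(\mathcal Q_{g_i}(u_i)+\mathcal Q_{g_i}(u'_i)\big).\tag{5}$$
By (3), the terms containing $\psi''$ total at most a constant times
$$\theta^2\,\Big|\psi''\Big(\sum_l\phi_l\Big)\Big|\sum_{i,j}\phi_i\phi_j\big(\|u_j\|_C^2+\|u'_i\|_C^2\big).$$
The bound on $s\psi''(s)$ absorbs one of the two summations. The terms containing $\psi'$ have $i=j$. For these, use $\nabla^2f=f(\nabla U\nabla U^\top-\nabla^2U)$ and Cauchy–Schwarz for $\nabla^2U\succeq0$. This proves (5). Each term on its right side involves one row, which is why the correlations $R$ may be arbitrary.

**Step 1: the directions in $V^\perp$.** Split $W$ into its row blocks $W_V$ and $W'$. Put $z_i=W_Vq_i/\sqrt d$, take $y_i\in V^\perp$ as in Lemma 5, and in this step let $g_i=(z_i,y_i)$.

Put $r_i=|q_i|/\sqrt d$ and $\delta_0=c_0/(4\kappa)$. Choose a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $|s-1|\le\delta_0/2$ and to $0$ for $|s-1|\ge\delta_0$, with $|\chi'|\lesssim\kappa$. Use the weights $\chi_i=\chi(r_i^2)$ in $F$, and let $I_i$ be the indicator of $|r_i^2-1|\le\delta_0$.

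Apply Lemma 5 conditionally on $W_V$. The direction $(q_j,\tilde y_j)$ in row $i$ moves $g_i$ by $u_j=g_j-\sqrt{1-t}\,\xi_j$ and moves $r_i^2$ by $2\langle q_i,q_j\rangle/d$. The latter is $O(1)$ whenever $I_i=I_j=1$.

The terms in which no weight is differentiated are bounded by (5). In the others we absorb the sum over $j$ in the same way, and they total $O(b\kappa\theta\sum_iI_if(g_i)\|\xi_i\|_C)$. Averaging over $W_V$ gives
$$\Big|\frac d{dt}\mathbb EF\Big|\lesssim\frac b{d\sqrt{1-t}}\sum_i\mathbb E\Big[I_if(g_i)\big(\theta^2+\mathcal Q_{g_i}(u_i)+\mathcal Q_{g_i}(\xi_i)\big)\Big].$$

In the $i$th term, condition only on $q_i$. Then $g_i\sim\nu_{B,\sigma}$, with
$$\sigma^2=tr_i^2+1-t,\qquad B=(r_i^2/\sigma^2)I.$$
If $I_i=1$, then $\sigma\in[1/2,2]$ and $|r_i^2/\sigma^2-1|\le2\delta_0$. Since $k\le2\kappa$, this gives $B\in\mathcal G$. Gaussian regression gives
$$\xi_i=\frac{\sqrt{1-t}}{\sigma^2}\,y_i+\frac{\sqrt t\,r_i}\sigma\,\eta,$$
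where $\eta$ is standard Gaussian in $V^\perp$ and independent of $g_i$. Thus $u_i$ and $\xi_i$ are combinations of $g_i,z_i,\eta$ with bounded coefficients. Apply Lemma 4, integrate over $t$ and use (2):
$$\big|\mathbb EF|_{t=1}-\mathbb EF|_{t=0}\big|\lesssim bnp\,\theta^2\Lambda^4/d\lesssim bnp\,\varepsilon.\tag{6}$$

**Step 2: the endpoints.** We have $1-\chi_i\lesssim\kappa^2(r_i^2-1)^2$. At $t=1$, the conditional law of $g_i=Wq_i/\sqrt d$ given $q_i$ is $\nu_{I,r_i}$. Lemma 4(i) gives
$$\mathbb E|\chi_if(g_i)-1_C(g_i)|\lesssim\varepsilon p+p\,\mathbb E(1-\chi_i)\lesssim\varepsilon p.$$
Hence $\mathbb EF|_{t=1}=\mathbb P(\mathsf N_d\ge b)+O(np\varepsilon)$.

For the other endpoint, take an $R$-family $(\zeta_i)$ in $V$, independent of $(\xi_i)$, and define
$$\Phi(B)=\mathbb E\,\psi\Big(\sum_if(B^{1/2}\zeta_i,\xi_i)\Big),\qquad\hat B=W_VW_V^\top/d.$$
We have $\mathbb E\|\hat B-I\|_F^2=k(k+1)/d$. The trace in the definition of $\mathcal G$ has mean zero and variance at most $2k/d$. So $\mathbb P(\hat B\notin\mathcal G)\lesssim\kappa^2/d$.

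Set $t=0$ and condition on $W_V$, with $\hat B\in\mathcal G$. If all weights were $1$, the conditional mean of $F$ would be $\Phi(\hat B)$. We have $g_i\sim\nu_{\hat B,1}$, and $dr_i^2$ is the sum of $z_i^\top\hat B^{-1}z_i$ and a $\chi^2_{d-k}$ variable independent of $g_i$. Lemma 4(ii) with $h=|z|$ gives
$$\mathbb E[(1-\chi_i)f(g_i)\mid W_V]\lesssim p\kappa^2(k^2+d)/d^2\lesssim\varepsilon p.$$
Combining these estimates with (6),
$$|\mathbb P(\mathsf N_d\ge b)-\mathbb E\Phi(\hat B)|\lesssim b(1+np)\varepsilon.\tag{7}$$
Lemma 4(i) also gives $|\Phi(I)-\mathbb P(\mathsf N_\infty\ge b)|\lesssim np\varepsilon$. It remains to compare $\mathbb E\Phi(\hat B)$ with $\Phi(I)$, and we may assume $k\ge1$.

**Step 3: the directions in $V$.** A Gaussian approximation of $\hat B$ in total variation would require $d\gg k^3$ (Bubeck et al., 2016). We use a coupling in operator norm instead.

For $B\in\mathcal G$ and symmetric $S$, take $T$ from Lemma 3. Applying $I+sT/2$ to every $z_i$ changes the covariance from $B$ to $B+sS+O(s^2)$. By (3) and Lemmas 2–4, the derivative of $\Phi$ along $S$ has absolute value $\lesssim np\theta\Lambda^2\|S\|_{\rm op}$. Since $\mathcal G$ is convex,
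$$|\Phi(B)-\Phi(B')|\lesssim np\,\theta\Lambda^2\|B-B'\|_{\rm op}\qquad(B,B'\in\mathcal G).\tag{8}$$

Let $M_s$ be a $k\times k$ matrix of independent standard Brownian motions. Put $A_s=I+M_s$, $B_s=A_sA_s^\top$ and $s_0=1/(2d)$. Since $H_V\preceq I$,
$$\|B_s-I\|_F\le2\|M_s\|_F+\|M_s\|_F^2,\qquad\operatorname{tr}\big((B_s-I)(H_V-I)\big)\le2\operatorname{tr}\big(M_s(H_V-I)\big).$$
By Doob's inequality, $B_s$ leaves $\mathcal G$ by time $s_0$ with probability $\lesssim\kappa^2/d$.

Let $\Psi(A)=\Phi(AA^\top)$ and suppose $AA^\top\in\mathcal G$. Apply Lemma 6 conditionally on $(\xi_i)$, with $T$ from Lemma 3 for $S=I$. Then (5) and Lemma 4 give
$$|\Delta\Psi(A)|\lesssim bnp\,\theta^2\Lambda^4+knp\,\theta\Lambda^2\lesssim bnp\,\theta^2\Lambda^4.$$
Use Itô's formula up to time $s_0$, stopped on exit from $\mathcal G$. As $0\le\Phi\le1$,
$$|\mathbb E\Phi(B_{s_0})-\Phi(I)|\lesssim bnp\,\theta^2\Lambda^4/d+\kappa^2/d\lesssim b(1+np)\varepsilon.\tag{9}$$

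By the Bartlett decomposition, $\hat B$ has the law of $(I+L)(I+L)^\top$, where $L$ is lower triangular with independent entries. Below the diagonal they are $\mathcal N(0,1/d)$, and $1+L_{\alpha\alpha}$ has the law of $(\chi^2_{d-\alpha+1}/d)^{1/2}$. Put $M=M_{s_0}$, and take the entries of $L$ below the diagonal to be those of $M+M^\top$. In this coupling,
$$\hat B-B_{s_0}=2\operatorname{diag}(L-M)+LL^\top-MM^\top.$$
Each diagonal entry of $L-M$ has mean $O(k/d)$ and subgaussian fluctuations at scale $d^{-1/2}$. The usual norm bound for matrices with independent subgaussian entries gives $\mathbb E\|L\|_{\rm op}^2+\mathbb E\|M\|_{\rm op}^2\lesssim k/d$. Hence
$$\mathbb E\|\hat B-B_{s_0}\|_{\rm op}\lesssim\sqrt{\log(2k)/d}+k/d\lesssim\sqrt{\Lambda/d}.$$
Both matrices lie in $\mathcal G$ outside an event of probability $O(\kappa^2/d)$. By (8) and (2),
$$|\mathbb E\Phi(\hat B)-\mathbb E\Phi(B_{s_0})|\lesssim(1+np)\varepsilon.$$
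Together with (7) and (9), this proves the proposition. □

*Proof of Theorem 1.* Let $R$ be the Gram matrix of the normalized tokens. Normalizing the queries does not change the hardmax matrix. Fix $b$ and omit it from the notation.

For dimensions $d,d'$, consider the scores
$$\mathbf S_{d,d'}=\mathbf X\mathbf W_qZ\mathbf W_k^\top\mathbf X^\top,$$
where $\mathbf W_q\in\mathbb R^{D\times d}$, $Z\in\mathbb R^{d\times d'}$ and $\mathbf W_k\in\mathbb R^{D\times d'}$ are independent standard Gaussian matrices. Define $\rho_{d,d'}$ from these scores as before.

Condition on the keys $k_j=\mathbf W_k^\top x_j\in\mathbb R^{d'}$. The distinct keys define cones
$$C_j=\{g:\langle g,k_j-k_l\rangle\ge0\ \forall l\},\qquad\sum_j\gamma(C_j)=1.$$
Almost surely, query $i$ selects $k_j$ exactly when $Z^\top q_i\in C_j$, where $q_i=\mathbf W_q^\top x_i/|x_i|$. Replacing the vectors $Z^\top q_i$ by an $R$-family in $\mathbb R^{d'}$ gives an ordinary head of dimension $d'$. Summing Proposition 1 over the cones yields
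$$|\rho_{d,d'}-\rho_{d'}|\lesssim b\,\varepsilon_d\qquad(d'\le2d).\tag{10}$$

By rotation invariance of $\mathbf W_q$ and $\mathbf W_k$, the matrix $\mathbf S_{d,d'}$ has the law of
$$\sum_\alpha s_\alpha(Z)\,(\mathbf Xu_\alpha)(\mathbf Xu'_\alpha)^\top,$$
where $s_\alpha(Z)$ are the singular values of $Z$ and $u_\alpha,u'_\alpha$ are independent standard Gaussian vectors. Transposition preserves singular values, so $\rho_{d,d'}=\rho_{d',d}$.

Apply (10) to the pairs $(d,2d)$ and $(2d,d)$. This gives $|\rho_d-\rho_{2d}|\lesssim b\,\varepsilon_d$. Since $\rho_{2^jd}\to\rho_\infty$,
$$|\rho_d-\rho_\infty|\lesssim b\sum_{j\ge0}\varepsilon_{2^jd}\le b\,\varepsilon_d\sum_{j\ge0}(j+1)^{7/4}2^{-j/4}\lesssim b\,\varepsilon_d.\qquad\square$$

*Proof of Theorem 2.* We may assume that the tokens are unit vectors and $w\ge4$. Call a key $k_j=\mathbf W_k^\top x_j$ *long* if $|k_j|^2>d-1+w^2/8$. Since $|k_j|^2\sim\chi^2_d$, Chebyshev's inequality bounds the expected number of long keys by $O(nd/w^4)$.

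Condition on one query, with direction $u\in\mathbb R^d$. Its selected key depends only on the standard Gaussian vector $g=\mathbf W_ku$, which is independent of $\mathbf W_k(I-uu^\top)$. The squared norm of that key is therefore $(\max_j\langle g,x_j\rangle)^2$ plus an independent $\chi^2_{d-1}$ variable. It fails to be long with probability at most
$$e^{-w^2/8}+\mathbb P(\chi^2_{d-1}\le d-1-w^2/8)\lesssim d/w^4.$$
The rank is at most the number of long keys plus the number of queries that select any other key. □

### B.1 Extension to Softmax Attention

*Proof of Theorem 3.* Let $A=\operatorname{softmax}(\beta\mathbf S)$, with column sums $N_j$. We use two standard perturbation bounds for $\frac1n\sum_j\varphi(s_j)$. By interlacing, a perturbation of rank $r$ changes it by at most $r/n$. By Mirsky's inequality, a perturbation $E$ changes it by at most $\operatorname{Lip}(\varphi)\|E\|_F/\sqrt n$.

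(a) Fix $M\ge1$ and put $\tilde A_{ij}=A_{ij}/(1+N_j/M)$. At most $n/\sqrt M$ columns have $N_j>\sqrt M$. The other columns contribute at most $n/M$ to $\|A-\tilde A\|_F^2$. Replacing $A$ by $\tilde A$ therefore costs $O_\varphi(M^{-1/2})$.

The row sums of $\tilde A$ are at most $1$ and its column sums are at most $M$. Hence $\|\tilde A\|_{\rm op}^2\le M$, and
$$F_r=\tfrac1n\operatorname{tr}(\tilde A^\top\tilde A)^r\le M^r.$$

Consider positive functions $F(\mathbf S)$ whose $j$th derivative tensor has entrywise $\ell^1$ norm at most $a\beta^jF$, for $j=1,2,3$. Sums preserve this property with the same $a$. Products of two such functions, and reciprocals, preserve it with a constant depending only on $a$. Positive constants and the functions $e^{\beta\mathbf S_{ij}}$ have it with $a=1$. So $F_r$ has it with $a$ depending only on $r$.

Apply Lemma 5 with $\mathbf S_{il}=\langle y_i,x_l\rangle$, which interpolates between $\mathbf S_\infty$ and $\mathbf S_d$. For $d\ge\log n$ we have $\mathbb E\max_j|q_j|\lesssim\sqrt d$. The independent variables $\max_{j,l}|\langle\tilde y_j,x_l\rangle|$ and $\max_{i,l}|\langle\xi_i,x_l\rangle|$ then both have mean $O(\sqrt{\log n})$. Therefore
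$$|\mathbb EF_r(\mathbf S_d)-\mathbb EF_r(\mathbf S_\infty)|=O_{r,M}(\beta^2\log n/d)\to0.$$
Approximate $\varphi(\sqrt{\cdot})$ uniformly by polynomials on $[0,M]$, and then let $M\to\infty$.

(b) Fix $K$ and put $\beta_0=K\sqrt{\log n}$. The proof of (a) is uniform over $\beta\le\beta_0$.

Given $q_i$, row $i$ of $\mathbf S_d$ has the law of $(r_i\langle g,x_l\rangle)_l$, where $r_i=|q_i|/\sqrt d$. For $\mathbf S_\infty$, take $r_i=1$. At inverse temperature $\beta_0$, conditional integration by parts gives
$$r_i\sqrt{2\log n}\ \ge\ \mathbb E\sum_lA_{il}\mathbf S_{il}=\frac{\beta_0r_i^2}2\,\mathbb E\sum_{l,l'}A_{il}A_{il'}|x_l-x_{l'}|^2\ \ge\ \frac{\beta_0r_i^2\delta^2}2\,\mathbb E\big(1-\max_lA_{il}\big).$$
The largest weight in a row is nondecreasing in $\beta$, and $\mathbb P(r_i<1/2)\to0$. In both models, uniformly over $\beta\in[\beta_0,\infty]$, it follows that
$$\tfrac1n\mathbb E\|\operatorname{softmax}(\beta\mathbf S)-\operatorname{softmax}(\beta_0\mathbf S)\|_F^2\lesssim\frac1{K\delta^2}+o(1).$$
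Apply Mirsky's inequality and part (a), and then let $K\to\infty$. □
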